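# Almost-Sure GR(1) Controller Synthesis for Stochastic Linear Systems Is Asymptotically Complete at All but Countably Many Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of initial states from which a discrete-time linear system can be made to satisfy a temporal logic formula with probability 1, when the noise has a positive density on a polytope. Svoreňová et al. approximate this set by 2½-player games. Their method is sound, but it is only known to be complete if it terminates. We scale the noise polytope by a factor $\lambda$ and let the mesh $h$ of the partition tend to zero. For every system and GR(1) formula, we prove that the states won in the game converge to the exact solution for all but countably many $\lambda$. For almost every $\lambda$ the missing volume is $O(h)$, and this order is optimal. For arbitrary ω-regular specifications the same holds relative to finite-memory strategies, and it can fail relative to all strategies. The undecided volume also vanishes for stabilizable systems and monotone formulas, at all but countably many relaxations of the constraints. In contrast, no sound algorithm exhausts the non-satisfying states of every instance at almost every noise level.

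## 1. Introduction

Temporal logic synthesis asks for a controller under which a system meets a logical specification. For finite Markov decision processes and probabilistic games, the almost-sure version is solved by graph algorithms that use only the supports of the transitions.

A continuous system is usually handled by partitioning its state space and solving the problem on a finite abstraction. A controller found in this way is correct. If none is found, the specification may be infeasible, the partition may be too coarse, or the method may fail on every partition.

In this work, we ask when the last possibility can be excluded. The setting is that of Svoreňová, Křetínský, Chmelík, Chatterjee, Černá and Belta [1]: linear dynamics, polytopic constraints, noise with a positive density on a polytope, and Generalized Reactivity(1) (GR(1)) formulas over linear predicates. Their algorithm classifies states as satisfying, non-satisfying or undecided. Their main theorem says that the answer is exact if the undecided set ever becomes empty.

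We keep their game and require that the mesh $h$ tends to zero. With the noise polytope scaled by $\lambda$, we prove the following.

- For every GR(1) instance and all but countably many $\lambda$, the satisfying set converges to the exact solution, in volume and in Hausdorff distance. For almost every $\lambda$ the missing volume is $O(h)$ (Th. 2). No stability or controllability is assumed, and the constraints are not relaxed.
- The same holds for all ω-regular formulas if only finite-memory strategies are counted. Without this restriction, even the soundness of the non-satisfying verdicts fails beyond GR(1) (Sec. 5.1).
- For stabilizable systems and monotone formulas, the undecided volume tends to zero at all but countably many relaxations of the constraints. This gives a stopping rule (Th. 3).
- Varying only $\lambda$ does not allow any algorithm to exhaust the non-satisfying states of all instances (Th. 4).

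The main novelty is the treatment of liveness. More noise makes safety harder but can make progress easier, so the solution is not monotone in $\lambda$. We show that every winning strategy yields a certificate that is safe against the full noise and makes progress using only a strictly smaller part of it. Once that smaller level is fixed, monotonicity is restored.

The closest works are [2, 3, 4], which extend sound abstraction to nonlinear systems and to Büchi or ω-regular objectives. Their evidence for convergence is experimental. Convergence is proved in [5] for finite horizons. The robust completeness of [6] compares the abstraction with a perturbed system, whereas we compare it with the system itself. In [7], almost-sure winning is compared with a support-based notion of fairness and is observed to depend on likelihoods. To our knowledge, Th. 2 is the first convergence theorem for the games of [1].

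Several ideas come from elsewhere. A generic noise radius is used in [8] to compute ergodic measures of uncontrolled systems. Our certificates are continuous analogues of end components [9]. The divide between priorities $\{0,1,2\}$ and $\{1,2,3\}$ is known for countable MDPs [10]. Th. 3 uses the feedback interfaces of [11, 12] and relaxes constraints as in [13]. Th. 4 uses piecewise affine simulation of machines [14] and the doubling of variables familiar from mixed monotone systems [15].

Sec. 2 fixes notation and Sec. 3 states the problem. Sec. 4 proves the positive results, Sec. 5 shows their limits, and Sec. 6 concludes.

## 2. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $S^\circ$ and $\overline S$ for interior and closure, and $\operatorname{vol}$ for Lebesgue outer measure. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector.

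We use two theorems of Lévy about a filtration $(\mathcal F_t)$ [17]. The *conditional Borel–Cantelli lemma* says that, almost surely (a.s.), events $E_t\in\mathcal F_t$ occur infinitely often if and only if $\sum_t \Pr(E_{t+1}\mid\mathcal F_t)=\infty$. The *zero-one law* says that $\Pr(E\mid \mathcal F_t)\to 1_E$ a.s. for every $E\in\mathcal F_\infty$.

### 2.1 Polytopes

Polytopes are compact and convex, with non-empty interior. A *cell* is a non-empty bounded set given by finitely many strict or non-strict linear inequalities. The *mesh* of a finite partition into cells is the largest diameter of a cell.

### 2.2 Automata and Specifications

An ω-regular specification $\varphi$, such as an LTL formula, is given by a deterministic parity automaton $(Q,\Sigma,\delta,q_{in},\mathrm{pr})$ with priorities $\mathrm{pr}\colon Q\to\mathbb N$. A run is accepting if the largest priority that occurs infinitely often is even.

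**Definition 1 (GR(1)).** A specification is GR(1) if its automaton has priorities in $\{0,1,2\}$.

This covers the formulas of [1]. Their acceptance condition requires infinitely many visits to a set $F$ whenever there are infinitely many visits to a set $E$. It is expressed by priority 2 on $F$, 1 on $E\setminus F$, and 0 elsewhere.

### 2.3 Games

In a finite 2½-player game, Player 1 and Player 2 choose actions in turn and the transitions are probabilistic. A state is *almost-sure winning* if Player 1 can satisfy the parity condition with probability 1 against every strategy of Player 2. Both players may use memory and randomization. It is known that a single pure memoryless strategy of Player 1 wins from all such states [16]. The same holds in the *cooperative* game, where one player makes both choices.

## 3. Problem Formulation

For a *noise level* $\lambda>0$, consider the system
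$$\mathcal T_\lambda:\quad x_{t+1}=f(x_t,u_t)+w_t,\qquad f(x,u)=Ax+Bu+\bar w .$$
The state space $\mathcal X\subset\mathbb R^N$ and the control space $\mathcal U\subset\mathbb R^M$ are polytopes. The $w_t$ are i.i.d., with a density that is positive on $\lambda\mathcal W$ and zero elsewhere. Here $\mathcal W$ is a polytope with $r\mathbb B\subseteq\mathcal W$ for some $r>0$. The density may be chosen arbitrarily at each level. Every system of [1] has the form $\mathcal T_1$, with $\bar w$ an interior point of its noise polytope.

Let $\Pi$ be a finite set of predicates $c_k^Tx\le d_k$ with $c_k\neq0$, and let $\Pi(x)$ be the set of those true at $x$. A point is *regular* if it lies on none of the hyperplanes $c_k^Tx=d_k$. For an automaton over $2^\Pi$ we write $q\cdot x=\delta(q,\Pi(x))$. A trace *satisfies* $\varphi$ if it stays in $\mathcal X$ forever and its word is accepted.

A strategy is a Borel map from finite traces to $\mathcal U$. It has *finite memory* if $u_t=\mathrm{act}(m_t,x_t)$ and $m_{t+1}=\mathrm{upd}(m_t,x_{t+1})$, where both maps are Borel and $m_t$ ranges over a finite set. Such a strategy may read the current state exactly.

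Let $\mathcal X_{init}(\lambda)$ be the set of states from which some strategy satisfies $\varphi$ a.s. Define $\mathcal X_{fin}(\lambda)$ in the same way with finite-memory strategies, and put
$$\mathcal X_{win}(\lambda)=\begin{cases}\mathcal X_{init}(\lambda)&\text{if }\varphi\text{ is GR(1)},\\ \mathcal X_{fin}(\lambda)&\text{otherwise.}\end{cases}$$

**Problem 1.** Compute subsets of $\mathcal X_{win}(\lambda)$ that converge to it, together with satisfying strategies.

**Approach overview.** We introduce certificates with two parameters: a level $\Lambda$ against which they are safe, and a level $\mu$ with which they make progress. The set $\mathcal X_{win}(\lambda)$ has a certificate with $\Lambda=\lambda$ and some $\mu<\lambda$. Conversely, a certificate wins every sufficiently fine game at any level strictly between $\mu$ and $\Lambda$. For fixed $\mu$ the certified set is monotone in $\Lambda$, and it suffices to consider rational $\mu$.

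## 4. Solution

### 4.1 Abstraction

From now on, a *partition* is a finite partition $\{\mathcal X_i\}_{i\in I}$ of $\mathcal X$ into cells on which $\Pi(x)$ is constant, and $h$ denotes its mesh. Let $\mathcal X_{\mathsf{out}}=\mathbb R^N\setminus\mathcal X$ and
$$\operatorname{supp}(z)=\{j\in I\cup\{\mathsf{out}\}\mid \operatorname{vol}(\mathcal X_j\cap(z+\lambda\mathcal W))>0\},\qquad J_i(u)=\bigcup_{x\in\overline{\mathcal X_i}}\operatorname{supp}(f(x,u)).$$
Write $u\sim_i u'$ if $J_i(u)=J_i(u')$.

**Game construction.** The states are the pairs $(i,q)\in I\times Q$, with priority $\mathrm{pr}(q)$. A round from $(i,q)$ has three steps.

1. Player 1 chooses a class of $\sim_i$.
2. Player 2 chooses a set $\operatorname{supp}(f(x,u))$ with $x\in\overline{\mathcal X_i}$ and $u$ in that class.
3. An index $j$ is drawn uniformly from this set. If $j=\mathsf{out}$, Player 1 loses. Otherwise the new state is $(j,q\cdot y)$ for any $y\in\mathcal X_j$.

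This is the product game of [1]. We retain the lower-dimensional input classes and predecessor sets that are discarded there, so that the verdicts apply to every initial state.

**Proposition 1.** *If $\mathsf{out}\notin J_i(u)$, $u'\sim_iu$ and $x,x'\in\overline{\mathcal X_i}$, then $|f(x',u')-f(x,u)|\le(\|A\|+1)h$.*

*Proof.* Let $P=f(\overline{\mathcal X_i},u)+\lambda\mathcal W$ and $v=B(u'-u)$. Each cell indexed by $J_i(u)$ meets $P$, so it lies in the closed set $P+h\mathbb B$. These cells cover every set $f(y,u')+\lambda\mathcal W$ with $y\in\overline{\mathcal X_i}$, up to a null set. Hence $P+v\subseteq P+h\mathbb B$. Maximizing $\langle v,\cdot\rangle$ over both sides gives $|v|\le h$. Finally, $|A(x'-x)|\le\|A\|h$. ∎

**Example 1 (Illustrative example, part I).** Let $f(x,u)=(x(1)+u,\,0)$, $\mathcal X=[-2,2]^2$, $\mathcal U=[-2,2]$, $\mathcal W=[-1,1]^2$ and $\varphi=\mathbf{GF}\,(x(2)>1)$. For $1<\lambda\le2$, the input $u=-x(1)$ wins from every state. For $\lambda\le1$ the goal is not reached after time 0, and for $\lambda>2$ the system cannot be kept in $\mathcal X$. Thus $\mathcal X_{init}(\lambda)$ is not monotone in $\lambda$.

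### 4.2 Game analysis

A point $x\in\mathcal X_i$ belongs to $\mathcal X_{yes}$ if $(i,q_{in}\cdot x)$ is almost-sure winning. It belongs to $\mathcal X_{no}$ if this state is not almost-sure winning even in the cooperative game. The remaining points form $\mathcal X_?$.

A *process* consists of a starting point $(x_0,q_0)\in\mathcal X\times Q$ and a strategy. Along it we put $q_{t+1}=q_t\cdot x_{t+1}$ and $z_t=f(x_t,u_t)$. The process is *winning* if a.s. it stays in $\mathcal X$ and $(q_t)$ is accepting.

**Satisfying states.** The next statement appears in [1] for GR(1). We give a proof because a transition of the game can have arbitrarily small probability in the system, a difficulty pointed out in [2].

**Proposition 2.** *$\mathcal X_{yes}\subseteq\mathcal X_{fin}(\lambda)$. The witness strategy depends only on the current cell and automaton state.*

*Proof.* Let $S$ be the almost-sure winning set and $\sigma$ a pure memoryless strategy that wins on $S$. For $(i,q)\in S$, fix an input $u_{i,q}$ in the class $\sigma(i,q)$. Apply it whenever $x_t\in\mathcal X_i$ and $q_t=q$, and apply any fixed input outside $S$. A process that starts in $S$ then a.s. stays in $S$, and hence in $\mathcal X$.

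Suppose that, with positive probability, the largest recurring priority is an odd number $p$. Let $H_p$ be the set of points $(x,q)$ from which a.s. the trace stays in $\mathcal X$, no priority exceeds $p$, and $p$ recurs. By Lemma 2 in App. A, $H_p$ is absorbing, and the set $R$ of states $(i,q)\in S$ such that $\mathcal X_i\times\{q\}$ meets $H_p$ is non-empty.

In $(i,q)\in R$, let Player 2 choose uniformly among the sets $\operatorname{supp}(f(x,u_{i,q}))$ with $x\in\mathcal X_i$ and $(x,q)\in H_p$. Every cell of such a set is entered from $x$ with positive probability. Since $H_p$ is absorbing, this defines a finite Markov chain on $R$. Its priorities are at most $p$. Priority $p$ is reachable from each of its states, because almost every trace from $H_p$ follows edges of the chain. So $\sigma$ loses from $R$, a contradiction. ∎

**Certificates.** A *pair* is an element $(z,q)$ of the compact set $f(\mathcal X,\mathcal U)\times Q$. It describes the system after the input is chosen and before the noise acts. For a set $Z$ of pairs, let
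$$\operatorname{Pre}(Z)=\{(x,q)\in\mathcal X\times Q\mid \exists u\in\mathcal U:\ (f(x,u),q)\in Z\}.$$
This set is compact if $Z$ is compact. We call $Z$ *$\Lambda$-invariant* if $(x,q\cdot x)\in\operatorname{Pre}(Z)$ for every $(z,q)\in Z$ and every regular $x\in z+\Lambda\mathcal W^\circ$. Unions of $\Lambda$-invariant sets are $\Lambda$-invariant. So are their closures, because $\mathcal W^\circ$ is open.

A *$\mu$-step via $x$* leads from $(z,q)$ to $(f(x,u),q\cdot x)$, where $x\in\mathcal X\cap(z+\mu\mathcal W^\circ)$ is regular and $u\in\mathcal U$. A *$\mu$-path* consists of one or more consecutive $\mu$-steps. Openness of $\mathcal W^\circ$ gives the following property.

> (O) A $\mu$-step from $(z,q)$ remains available, with the same end pair, after a small change of $z$ and $\mu$.

**Definition 2 (Certificate).** A *$(\Lambda,\mu)$-certificate* consists of a $\Lambda$-invariant set $Z_\infty$ and $\Lambda$-invariant subsets $Z_p\subseteq Z_\infty$, indexed by finitely many even numbers $p$, such that:

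1. every pair of $Z_p$ has priority at most $p$ and starts a $\mu$-path in $Z_p$ that ends with priority $p$;
2. every pair of $Z_\infty$ starts a $\mu$-path in $Z_\infty$ that ends in some $Z_p$ with $p<\infty$.

The certificate *covers* $x$ if $(x,q_{in}\cdot x)\in\operatorname{Pre}(Z_\infty)$.

The following proposition is the central step of the paper.

**Proposition 3.** *For every $\lambda>0$ there are $\mu\in(0,\lambda)$ and a $(\lambda,\mu)$-certificate that covers all of $\mathcal X_{win}(\lambda)$.*

*Proof.* We first build a $(\lambda,\lambda)$-certificate out of compact sets.

*Step 1: sets generated by processes.* Let $\mathcal C$ be a family of winning processes. Let $Z(\mathcal C)$ consist of the pairs $(z,q)$ such that, for every $\eta>0$, some process in $\mathcal C$ and some $t$ satisfy $\Pr(|z_t-z|<\eta,\ q_t=q)>0$. This set is compact and contains the support of the law of each $(z_t,q_t)$. Along any process in $\mathcal C$ we therefore have, a.s. and for all $t$,
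$$(z_t,q_t)\in Z(\mathcal C),\qquad (x_t,q_t)\in\operatorname{Pre}(Z(\mathcal C)).\tag{1}$$

Let $(z,q)\in Z(\mathcal C)$ and let $x\in z+\lambda\mathcal W^\circ$ be regular. Every sufficiently small ball $O$ around $x$ has a constant label and lies in $z'+\lambda\mathcal W^\circ$ for all $z'$ near $z$. Hence $\Pr(q_t=q,\ x_{t+1}\in O)>0$ for some process in $\mathcal C$ and some $t$. This has two consequences.

(A) *The set $Z(\mathcal C)$ is $\lambda$-invariant.* Indeed, by (1), the closed set $\operatorname{Pre}(Z(\mathcal C))$ meets $O\times\{q\cdot x\}$ for arbitrarily small $O$.

(B) *For some process in $\mathcal C$ and some $t$, the sequence $(z,q),(z_{t+1},q_{t+1}),(z_{t+2},q_{t+2}),\dots$ is with positive probability an infinite $\lambda$-path in $Z(\mathcal C)$.* Indeed, a.s. all noise values lie in $\lambda\mathcal W^\circ$ and all states after time 0 are regular.

*Step 2: the GR(1) case.* Let $\mathcal C$ contain all winning processes, and put $Z_\infty=Z(\mathcal C)$. Let $Z_0$ be the largest $\lambda$-invariant subset of $Z_\infty$ in which all priorities are 0. It is compact, and it satisfies condition 1 by invariance.

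We claim that every pair of $Z_\infty$ starts a $\lambda$-path in $Z_\infty$ that ends with priority 2 or ends in $Z_0$. By (B) and Lemma 1 in App. A, the pair starts an infinite accepting $\lambda$-path in $Z_\infty$ whose set $\Omega$ of accumulation points is $\lambda$-invariant. If priority 2 recurs on this path, we are done. Otherwise its priorities are eventually 0, so $\emptyset\ne\Omega\subseteq Z_0$. A pair of $\Omega$ has a $\lambda$-step into $Z_0$. By (O), so does some pair on the path. This proves the claim.

Let $Z_2$ be the set of pairs of $Z_\infty$ that start no $\lambda$-path in $Z_\infty$ ending in $Z_0$. It is compact by (O). A $\lambda$-step from $Z_2$ into $Z_\infty$ ends in $Z_2$, so $Z_2$ is $\lambda$-invariant. It satisfies condition 1 by the claim. Condition 2 holds because pairs of $Z_2$ have a step into $Z_2$, and all other pairs have a path to $Z_0$.

*Step 3: the general case.* Let $\mathcal C$ contain all winning finite-memory processes. For each even priority $p$, let $\mathcal C_p\subseteq\mathcal C$ contain those in which a.s. no priority exceeds $p$ and $p$ recurs. Put $Z_\infty=Z(\mathcal C)$ and $Z_p=Z(\mathcal C_p)$. Invariance and condition 1 follow from (A) and (B). By Lemma 2, a process in $\mathcal C$ a.s. reaches a point from which its continuation belongs to some $\mathcal C_p$. By (1), its pairs then lie in $Z_p$. Condition 2 now follows from (B).

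In both cases, (1) with $t=0$ shows that the certificate covers $\mathcal X_{win}(\lambda)$.

*Step 4: a uniform margin.* Fix $p$, possibly $\infty$. For $\mu<\lambda$, consider the set of pairs of $Z_p$ that start a $\mu$-path of the kind required in Def. 2. These sets increase with $\mu$. By (O), they are relatively open in $Z_p$ and together cover it. By compactness, one of them equals $Z_p$. Take the largest of the finitely many values of $\mu$ obtained in this way. ∎

### 4.3 Refinement

We allow any refinement under which the mesh tends to zero. For example, one may run the heuristics of [1] and, in iteration $n$, also cut all cells by a grid of width $2^{-n}$. Put $\kappa=(\|A\|+2)/r$.

**Proposition 4.** *Let $x_0$ be covered by a $(\Lambda,\mu)$-certificate, and consider the game at level $\lambda$.*

1. *If $\mu\le\lambda\le\Lambda$, then $x_0\notin\mathcal X_{no}$.*
2. *If $\mu+\kappa h\le\lambda\le\Lambda-\kappa h$, then $x_0\in\mathcal X_{yes}$.*

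*Proof.* Define the *rank* of $(i,q)$ as the lexicographically least $(p,\ell)$, with $p=\infty$ allowed, for which the following holds. There are $x\in\overline{\mathcal X_i}$ and $u\in\mathcal U$ such that $(f(x,u),q)$ lies in $Z_p$ and starts a path of $\ell$ steps as in Def. 2. The initial state of $x_0$ has a rank.

For each ranked state, fix such $x$ and $u$ and such a path. Put $z=f(x,u)$, and let the first step of the path be via $x'$. The closures of the cells of positive volume cover $\mathcal X$. Choose such a cell $\mathcal X_{j^*}$ whose closure contains $x'$. Since $x'$ is regular, this cell has label $\Pi(x')$.

Suppose that the support chosen in every ranked state has two properties.

- (S) Each set $\mathcal X_j$ indexed by it meets $z+\Lambda\mathcal W$ in positive volume.
- (P) It contains $j^*$.

By (S), each such $\mathcal X_j$ contains a regular point of $z+\Lambda\mathcal W^\circ$. By invariance, $j\ne\mathsf{out}$ and the successor has a rank whose first component is at most $p$. Thus the first component is eventually constant along every play.

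By (P), the index $j^*$ is drawn with probability at least $1/|I|$. There are three cases.

- If $\ell>1$, it leads to a rank of at most $(p,\ell-1)$.
- If $\ell=1$ and $p=\infty$, it lowers the first component.
- If $\ell=1$ and $p<\infty$, it leads to priority $p$.

Let $L$ be the largest $\ell$ among the finitely many ranks. From any ranked state, with probability at least $|I|^{-L}$, the next $L$ rounds lower the first component or visit priority $p$. By the conditional Borel–Cantelli lemma, a.s. the final first component $p$ is finite and priority $p$ recurs. No larger priority recurs, so the play is winning.

For part 1, let the players jointly choose $\operatorname{supp}(z)$. Property (S) holds because $\lambda\le\Lambda$. The set $z+\lambda\mathcal W^\circ$ is a neighborhood of $x'$, so it meets the convex cell $\mathcal X_{j^*}$ in positive volume. This gives (P).

For part 2, let Player 1 choose the class of $u$. For all $y\in\overline{\mathcal X_i}$ we have $f(y,u)+\lambda\mathcal W\subseteq z+\Lambda\mathcal W\subseteq\mathcal X$, so $\mathsf{out}\notin J_i(u)$. By Prop. 1, Player 2 answers with $\operatorname{supp}(z')$ for some $z'$ with $|z'-z|\le(\|A\|+1)h$. Then $z'+\lambda\mathcal W\subseteq z+\Lambda\mathcal W$, which gives (S). Property (P) follows from
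$$\mathcal X_{j^*}\subseteq x'+h\mathbb B\subseteq z'+\mu\mathcal W+(\|A\|+2)h\mathbb B\subseteq z'+\lambda\mathcal W.\qquad∎$$

**Relaxed constraints.** To bound the undecided set, we use a second parameter. Fix $\lambda$. For $\rho\ge0$, *instance $\rho$* is obtained by adding $\rho$ to the right-hand sides of all inequalities that define $\mathcal X$, $\mathcal U$ and $\Pi$. Its spaces are denoted $\mathcal X^\rho$ and $\mathcal U^\rho$.

We call $\varphi$ *monotone* if adding predicates to the letters of an accepted word keeps it accepted. Negation-free LTL formulas are monotone. The system is *stabilizable* if $A+BF$ has spectral radius less than 1 for some matrix $F$.

**Proposition 5.** *Let the system be stabilizable and $\varphi$ monotone. There is a constant $C$ such that, for all $\rho\ge0$ and $h>0$, and all partitions of instances $\rho$ and $\rho'=\rho+Ch$ with mesh at most $h$,*
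$$\mathcal X^\rho\setminus\mathcal X^{\rho}_{no}\subseteq\mathcal X^{\rho'}_{yes}.$$

*Proof.* Fix a pure memoryless winning strategy in the cooperative game of instance $\rho$. In each winning state it selects a point $\hat x$ in the closure of the cell and an input $\hat u$. The point $\hat z=f(\hat x,\hat u)$ satisfies $\hat z+\lambda\mathcal W\subseteq\mathcal X^\rho$. The strategy induces a finite Markov chain, in which every bottom strongly connected component has an even largest priority.

In the game of instance $\rho'$, Player 1 maintains a *shadow* state of this chain. Initially, the shadow cell and the actual cell both contain the given initial point. Let $y_t$ be a fixed point of the actual cell, and put $e_t=y_t-\hat x_t$. Player 1 plays the class of $u_t=\hat u_t+Fe_t$. We maintain
$$|e_0|\le2h,\qquad |e_{t+1}-(A+BF)e_t|\le(\|A\|+3)h.\tag{2}$$
These bounds imply $|e_t|\le Dh$, where $D=(\|A\|+3)\sum_{k\ge0}\|(A+BF)^k\|$.

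Note that $f(x,u_t)=\hat z_t+(A+BF)e_t+A(x-y_t)$. We can therefore choose $C$, independently of $\rho$ and $h$, so that $|e_t|\le Dh$ has three consequences:

- $u_t\in\mathcal U^{\rho'}$;
- $f(x,u_t)+\lambda\mathcal W\subseteq\mathcal X^{\rho'}$ for all $x$ in the closure of the actual cell;
- every predicate true on the shadow cell in instance $\rho$ is true on the actual cell in instance $\rho'$.

By Prop. 1, Player 2 chooses the support of some $z'$ within distance $(\|A\|+1)h$ of $\hat z_t+(A+BF)e_t$. Say that an actual cell and a shadow cell *match* if they contain $z'+w$ and $\hat z_t+w$, respectively, for a set of $w\in\lambda\mathcal W$ of positive volume. Every cell of either support matches some cell of the other. After the actual successor is drawn, Player 1 draws a matching shadow cell uniformly. Then $|e_{t+1}-(z'-\hat z_t)|\le2h$, which gives (2).

The shadow follows edges of the chain, and each outgoing edge has conditional probability bounded below by a positive constant. It therefore a.s. enters a bottom component and visits all its states infinitely often. Its word is accepted, and by monotonicity so is the actual word. ∎

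### 4.4 Correctness and complexity

**Theorem 1 (Soundness).** *For every ω-regular $\varphi$, every level and every partition,*
$$\mathcal X_{yes}\subseteq\mathcal X_{fin}(\lambda)\subseteq\mathcal X_{win}(\lambda)\subseteq\mathcal X\setminus\mathcal X_{no}.$$

*Proof.* Combine Prop. 2, Prop. 3 and part 1 of Prop. 4. ∎

We now state the main result. Recall that $\mathcal X_{win}$ is $\mathcal X_{init}$ for GR(1) formulas and $\mathcal X_{fin}$ otherwise.

**Theorem 2 (Completeness).** *Fix $f,\mathcal X,\mathcal U,\mathcal W,\Pi$ and an ω-regular $\varphi$.*

1. *For every $\lambda$ there is $\mu<\lambda$ with the following property. At each level $\lambda'\in(\mu,\lambda)$, every partition with $\kappa h\le\min(\lambda-\lambda',\lambda'-\mu)$ satisfies $\mathcal X_{win}(\lambda)\subseteq\mathcal X_{yes}$.*
2. *For all but countably many $\lambda$, and along every sequence of partitions with $h\to0$, we have $\operatorname{vol}(\mathcal X_{win}(\lambda)\setminus\mathcal X_{yes})\to0$ and $\mathcal X_{yes}\to\mathcal X_{win}(\lambda)$ in Hausdorff distance.*
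3. *For almost every $\lambda$ there is $C_\lambda$ such that every partition satisfies $\operatorname{vol}(\mathcal X_{win}(\lambda)\setminus\mathcal X_{yes})\le C_\lambda h$.*
4. *Fix $x\in\mathcal X$. For all but countably many $\lambda$, we have $x\in\mathcal X_{win}(\lambda)$ if and only if $x\in\mathcal X_{yes}$ for all sufficiently fine partitions.*

*In parts 2–4 the game is built at level $\lambda$, and the exceptional sets can be chosen independently of the noise densities.*

*Proof.* Part 1 follows from Prop. 3 and part 2 of Prop. 4.

Let $K_\mu(\Lambda)$ be the set of points covered by some $(\Lambda,\mu)$-certificate. It does not depend on the densities. It shrinks as $\Lambda$ grows, and it grows with $\mu$. By Prop. 3, every $\lambda$ has a *rational* $\mu\in(0,\lambda)$ with $\mathcal X_{win}(\lambda)\subseteq K_\mu(\lambda)$. Whenever $\kappa h\le\lambda-\mu$, Prop. 4 and Th. 1 give
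$$K_\mu(\lambda+\kappa h)\subseteq\mathcal X_{yes}\subseteq\mathcal X_{win}(\lambda)\subseteq K_\mu(\lambda).\tag{3}$$
Put $v_\mu(\Lambda)=\operatorname{vol}K_\mu(\Lambda)$. Since $\mathcal X_{yes}$ is measurable,
$$\operatorname{vol}(\mathcal X_{win}(\lambda)\setminus\mathcal X_{yes})\le v_\mu(\lambda)-v_\mu(\lambda+\kappa h).$$

The functions $v_\mu$ with rational $\mu$ form a countable family of monotone functions. Outside a countable set they are all continuous, which proves convergence in volume. Outside a null set they all have a finite derivative. This proves part 3 for small $h$, and enlarging $C_\lambda$ covers the remaining $h$.

For Hausdorff convergence, also exclude the discontinuities of the monotone functions $\Lambda\mapsto\min(1,\operatorname{dist}(y,K_\mu(\Lambda)))$, for rational $\mu$ and $y\in\mathbb Q^N$. These expressions are 1-Lipschitz in $y$, so they converge uniformly on $\mathcal X$ as $\Lambda\downarrow\lambda$. By (3), $\operatorname{dist}(y,\mathcal X_{yes})\to0$ uniformly over $y\in\mathcal X_{win}(\lambda)$.

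For part 4, exclude the numbers $\sup\{\Lambda\mid x\in K_\mu(\Lambda)\}$ for rational $\mu$. At any other level, $x\in K_\mu(\lambda)$ implies $x\in K_\mu(\lambda+\kappa h)$ for small $h$, and (3) applies. ∎

**Remark 1.** A countable set could contain all rational levels, but part 1 still gives information about them. For each $\varepsilon>0$, the levels at which all sufficiently fine partitions miss volume less than $\varepsilon$ contain a dense open set. To see this, take any open interval, choose $\lambda$ in it at which $\operatorname{vol}\mathcal X_{win}$ is within less than $\varepsilon$ of its supremum over the interval, and apply part 1.

**Remark 2.** Th. 1 and 2 use linearity only through Prop. 1 and the Lipschitz constant $\|A\|$. They remain true for compact $\mathcal U$ and continuous $f$ that is $L_f$-Lipschitz in $x$, provided that Player 1 chooses the input itself instead of its class. In that case take $\kappa=(L_f+1)/r$.

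**Theorem 3 (Termination).** *Let the system be stabilizable, let $\varphi$ be monotone and ω-regular, and fix any $\lambda$. For all but countably many $\rho>0$, instance $\rho$ satisfies $\operatorname{vol}\mathcal X_?\to0$ as $h\to0$. For almost every $\rho>0$, $\operatorname{vol}\mathcal X_?=O(h)$.*

*Proof.* A strategy that wins in one instance also wins in every more relaxed instance. Hence $v(\rho)=\operatorname{vol}\mathcal X^\rho_{fin}$ is non-decreasing. Let $Ch<\rho$, and take any partitions of instances $\rho\pm Ch$ with mesh at most $h$. Th. 1 and two applications of Prop. 5 give
$$\mathcal X^{\rho-Ch}_{fin}\subseteq\mathcal X^\rho_{yes}\subseteq\mathcal X^\rho\setminus\mathcal X^\rho_{no}\subseteq\mathcal X^{\rho+Ch}_{fin}.$$
Thus $\operatorname{vol}\mathcal X_?\le v(\rho+Ch)-v(\rho-Ch)$. The claims follow at the points where $v$ is continuous and differentiable, respectively. ∎

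For these $\rho$ and every $\varepsilon>0$, refining until $\operatorname{vol}\mathcal X_?\le\varepsilon$ terminates. By Th. 1, the result misses at most volume $\varepsilon$ of $\mathcal X_{win}$.

The next two examples show that Th. 2 needs exceptional levels and that its rate is optimal.

**Example 2 (Illustrative example, part II).** In Ex. 1 we have $\mathcal X_{init}(2)=\mathcal X$, but $\mathcal X_{yes}=\emptyset$ at level 2 for every partition. After one round, the play is lost or is in a cell of positive volume. There Player 2 can choose $x(1)+u\ne0$, which puts $\mathsf{out}$ in the support.

**Example 3 (Optimal rate).** Let $f(x,u)=2x+u$, $\mathcal X=[-2,2]$, $\mathcal U=\mathcal W=[-1,1]$, $\varphi=\mathit{true}$ and $\lambda<1/2$. If $|x|\le1-\lambda$, some input gives $|2x+u|\le1-2\lambda$. If $|x|=1-\lambda+s$ with $s>0$, then under any input the excess grows to at least $3s/2$ with positive probability. Hence $\mathcal X_{init}(\lambda)=[\lambda-1,1-\lambda]$. A partition with a cell of length $h$ centered at $1-\lambda$ misses volume at least $h/2$.

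**Complexity analysis.** The game construction in [1] has a bound exponential in the number of cells. For a fixed instance, a uniform grid cut by the predicates gives a polynomial bound. It has $O(h^{-N})$ cells, each with a bounded number of facets.

For a cell of positive volume, $j\in\operatorname{supp}(z)$ exactly when $z$ is interior to the polytope $\overline{\mathcal X_j}+(-\lambda\mathcal W)$. Also, $\mathsf{out}\notin\operatorname{supp}(z)$ exactly when $z+\lambda\mathcal W\subseteq\mathcal X$. Thus $\operatorname{supp}$ is constant on the faces of an arrangement of $O(h^{-N})$ hyperplanes in $\mathbb R^N$. The same holds for each $J_i$ as a function of $Bu$.

The game can therefore be built with polynomially many arithmetic operations in $1/h$, and GR(1) games are solvable in polynomial time [1]. For a fixed GR(1) instance and almost every $\lambda$, accuracy $\varepsilon$ is reached after polynomially many operations in $1/\varepsilon$. The degree depends on the dimension, and our proof does not compute $C_\lambda$.

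## 5. Case studies

We analyze two constructions that mark the limits of the results above.

### 5.1 A specification beyond GR(1)

It is suggested in [1] that the method extends to all of LTL. This is true of the satisfying verdicts, by Prop. 2, but not of the non-satisfying ones.

Let $f(x,u)=(0,u)$, $\mathcal X=[-2,2]^2$ and $\mathcal U=[-1,1]$. Let the noise be uniform on $[-\lambda,\lambda]^2$, for any $\lambda\in(0,1]$. Call $x$ *good* if $x(2)>0$ and *bad* if $x(2)>|x(1)|$, and consider
$$\varphi=\mathbf{GF}\,\mathit{good}\ \wedge\ \mathbf{FG}\,\neg\mathit{bad}.$$
Apply $u_t=-\lambda+\lambda/(t+1)$. The states $x_{t+1}$ are then independent. They are good with probability $1/(2(t+1))$ and bad with probability $1/(4(t+1)^2)$. By the Borel–Cantelli lemmas, $\mathcal X_{init}(\lambda)=\mathcal X$.

In any partition, a support that contains a good cell arises from an input $u>-\lambda$, so it also contains a bad cell. In the game, infinitely many good visits therefore a.s. entail infinitely many bad visits. Hence $\mathcal X_{no}=\mathcal X$, and the algorithm stops at once with the wrong answer for $\mathcal X_{init}$. So $\mathcal X_{win}$ cannot be replaced by $\mathcal X_{init}$ in Th. 1 or Th. 2.

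### 5.2 A noisy shift register

Th. 2 concerns $\mathcal X_{yes}$. We show that no algorithm has a similar guarantee for the non-satisfying states.

**Theorem 4 (No complete refutation).** *From a two-counter machine one can compute a rational stabilizable system, a monotone GR(1) formula and a box $\mathcal X_0$ of positive volume such that, for every $\lambda\in(0,1]$:*

- *$\mathcal X_0\subseteq\mathcal X_{init}(\lambda)$ if the machine halts;*
- *$\mathcal X_0\cap\mathcal X_{init}(\lambda)=\emptyset$ otherwise.*

*Consequently, consider any algorithm that may use exact arithmetic and comparisons on $\lambda$ and reports only polytopes disjoint from $\mathcal X_{init}(\lambda)$. For some non-halting machine, it reports no polytope meeting $\mathcal X_0$ at any level in $(0,1]$.*

*Proof.* Lemma 3 in App. B gives a continuous, order-preserving, piecewise affine map $\Phi\colon\mathbb R^n\to[-1,1]^n$ and a point $y_0\in[-1,1]^n$. The first coordinate of $\Phi^k(y_0)$ is 1 for some $k$ if the machine halts, and is always 0 otherwise. The state is $x=(\alpha,\beta,\gamma)\in\mathbb R^{3n}$, with
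$$\alpha_{t+1}=u_t+w^\alpha_t,\qquad\beta_{t+1}=\alpha_t+w^\beta_t,\qquad\gamma_{t+1}=\beta_t+w^\gamma_t .$$
Take $\mathcal W=[-1,1]^{3n}$, $\mathcal U=[-2,2]^n$ and $\mathcal X=[-3,3]^n\times[-4,4]^n\times[-5,5]^n$. The matrix $A$ is nilpotent, and no trace leaves $\mathcal X$. Define
$$\mathit{Safe}=\{\alpha\le y_0\}\cup\{\alpha\le\Phi(\gamma)\},\qquad\varphi=\mathbf G\,\mathit{Safe}\wedge\mathbf F\,(\alpha(1)\ge1/2),$$
and $\mathcal X_0=\{x\in\mathcal X\mid\alpha\le-\mathbf 1,\ \beta\le-\mathbf 1\}\subseteq\mathit{Safe}$. The set $\mathit{Safe}$ is a finite union of closed rational polyhedra, so $\varphi$ is a monotone GR(1) formula.

The set $\mathit{Safe}$ is closed, and it is preserved by decreasing $\alpha$ and increasing $\gamma$. The next state is therefore a.s. safe if and only if
$$u_t+\lambda\mathbf 1\le y_0\quad\text{or}\quad u_t+\lambda\mathbf 1\le\Phi(\beta_t-\lambda\mathbf 1).\tag{4}$$

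Suppose that the machine does not halt, and take a strategy that is a.s. safe from a point of $\mathcal X_0$. We have $\alpha_{t+1}\le u_t+\lambda\mathbf 1$ for all $t$, and $\beta_t-\lambda\mathbf 1\le\alpha_{t-1}$ for $t\ge1$. Also $\alpha_0,\beta_0\le y_0$. By (4) and induction, a.s. each $\alpha_t$ is bounded above by some $\Phi^k(y_0)$. Hence $\alpha_t(1)\le0$ for all $t$, and $\varphi$ fails.

Suppose that the machine halts after $k$ steps. Play in rounds of $2k+1$ steps. Use $u_t=y_0-\lambda\mathbf 1$ in the first step of a round and $u_t=\Phi(\beta_t-\lambda\mathbf 1)-\lambda\mathbf 1$ in the others. These inputs lie in $\mathcal U$ and satisfy (4). The value of $\alpha$ at the end of a round is a continuous function of the noise in that round alone. It equals $\Phi^k(y_0)$ when all noise coordinates equal $\lambda$. Thus the rounds reach the goal independently and with the same positive probability, and $\varphi$ holds a.s.

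For the last statement, consider a finite computation that reports a polytope meeting $\mathcal X_0$. This event is determined by finitely many signs of rational polynomials in $\lambda$, so it also occurs at some algebraic level in $(0,1]$. By soundness, it cannot occur for a halting machine. If it occurred for every non-halting machine, then running the algorithm at all algebraic levels in parallel would semi-decide non-halting. This is impossible [18]. ∎

## 6. Conclusion and future work

We proved that the game abstraction of [1], under any refinement with vanishing mesh, recovers the almost-sure GR(1) winning set in the limit at all but countably many noise levels. At almost every level the error is linear in the mesh. The exceptional levels, the order of the error and the restriction to finite memory for general ω-regular formulas cannot be removed.

Two questions remain open here. The first is whether Th. 2 survives when only undecided cells are refined. The second is whether Th. 3 extends to non-monotone formulas when the noise level and all predicate offsets are generic.

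## Appendix A. Long-run behavior of processes

Both lemmas concern a process of $\mathcal T_\lambda$ that a.s. stays in $\mathcal X$.

**Lemma 1.** *The set $\Omega$ of accumulation points of $(z_t,q_t)$ is a.s. $\lambda$-invariant.*

*Proof.* Consider the countably many triples $(q,O,O')$, where $O$ and $O'$ are open balls with rational centers and radii such that $O'\subseteq z+\lambda\mathcal W$ for all $z\in\overline O$. The function $z\mapsto\Pr(z+w\in O')$ is continuous and positive on $\overline O$, so it has a positive minimum there. By the conditional Borel–Cantelli lemma, the following holds a.s. for all triples. If $(z_t,q_t)\in O\times\{q\}$ infinitely often, then $x_{t+1}\in O'$ at infinitely many of these times.

Take such a trace, a pair $(z,q)\in\Omega$ and a regular $x\in z+\lambda\mathcal W^\circ$. There are triples with $z\in O$, $x\in O'$ and $O'$ arbitrarily small. Hence there are times $t_k\to\infty$ with $q_{t_k}=q$ and $x_{t_k+1}\to x$. It follows that $x\in\mathcal X$ and that $q_{t_k+1}=q\cdot x$ for large $k$. Along a subsequence, $u_{t_k+1}\to u\in\mathcal U$. Thus $(f(x,u),q\cdot x)\in\Omega$. ∎

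Under a finite-memory strategy, $s_t=(x_t,q_t,m_t)$ is a Markov chain. Let $g_p(s)$ be the probability, starting from $s$, that the trace stays in $\mathcal X$, no priority exceeds $p$, and $p$ recurs. Put $H_p=\{s\mid g_p(s)=1\}$. The next lemma plays the role of the classical Doeblin decomposition.

**Lemma 2.** *The set $H_p$ is absorbing. On the event that $p$ is the largest recurring priority, the chain a.s. enters $H_p$.*

*Proof.* The first claim follows from $g_p(s)\le\mathbb E_s[g_p(s_1)]$, where $g_p=0$ outside $\mathcal X$.

Let $G_T$ be the event that $p$ recurs and no larger priority occurs from time $T$ on. For $t\ge T$, we have $g_p(s_t)\ge\Pr(G_T\mid s_0,\dots,s_t)$. By the zero-one law, $g_p(s_t)\to1$ a.s. on $\bigcup_TG_T$.

Let $N_\varepsilon$ be the set of $x\in\mathcal X$ such that $1-\varepsilon<g_p(x,q,m)<1$ for some $q$ and $m$. There are finitely many $(q,m)$, so these Borel sets decrease to $\emptyset$ as $\varepsilon\downarrow0$, and their volume tends to 0. Since the noise has a density, some $\varepsilon>0$ satisfies $\Pr(z+w\in N_\varepsilon)\le1/2$ for all $z$. Then a.s. $x_t\notin N_\varepsilon$ infinitely often. Together with $g_p(s_t)\to1$, this forces $g_p(s_t)=1$ for some $t$. ∎

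## Appendix B. Order-preserving simulation of counter machines

**Lemma 3.** *From a two-counter machine one can compute a rational point $y_0\in[-1,1]^n$ and a continuous, order-preserving, rational piecewise affine map $\Phi\colon\mathbb R^n\to[-1,1]^n$ with the following property. The first coordinate of $\Phi^k(y_0)$ is 1 if the machine halts within $k$ steps, and 0 otherwise.*

*Proof.* Let the machine have $m$ locations, where location 1 is halting and loops on itself. Encode location $\ell$ and counter values $n_1,n_2$ as $(\mathbf e_\ell,2^{-n_1},2^{-n_2})\in[0,1]^{m+2}$, where $\mathbf e_\ell$ is a unit vector.

For a counter code $s$, the zero test is the bit $\max(0,2s-1)$. Increment is $s/2$ and decrement is $\min(1,2s)$. The product of a bit and a number in $[0,1]$ is their minimum. Summing over the instructions gives a continuous rational piecewise affine map $\Psi$ on $\mathbb R^{m+2}$ that performs one step on codes. Compute a rational $L$ with $\|\Psi(v)-\Psi(v')\|_\infty\le L\|v-v'\|_1$.

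Let $n=2(m+2)$. For $y=(y^+,y^-)\in\mathbb R^n$, put $v=(y^+-y^-)/2$. Define $\Phi(y)$ by clipping each coordinate of
$$\big(\Psi(v),-\Psi(v)\big)+L\,(\mathbf 1^Ty)\,\mathbf 1$$
to $[-1,1]$. Raising one coordinate of $y$ by $\eta$ changes each coordinate of the first term by at most $L\eta/2$, and raises each coordinate of the second by $L\eta$. So $\Phi$ is order-preserving. For every code $v$ we have $\Phi(v,-v)=(\Psi(v),-\Psi(v))$. Take $y_0=(v_0,-v_0)$, where $v_0$ encodes the initial configuration. ∎
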